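# Tomography of Structured Bounded-Rank Quantum States from Quasi-Polynomially Many Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a density matrix as $FF^\dagger$, with $F$ in a structured class, reduces the sample complexity of quantum state tomography to roughly the number of parameters. Existing guarantees of this generality use entangling measurements. We show that, at any fixed rank, adaptive single-qubit measurements suffice with a quasi-polynomial overhead. Any known finite class $\mathcal C$ of $n$-qubit states of rank at most $r$ can be learned to trace-norm error $\varepsilon$ from $n^{O_r(\log n)}\varepsilon^{-5}\log|\mathcal C|$ copies. No genericity, conditioning or correlation-decay assumption is needed. The bound extends through covering numbers to fixed-rank matrix product operators and Lipschitz neural density operators. We also show that every fixed-rank state can be certified against arbitrary alternatives from $n^{O_r(\log n)}\varepsilon^{-4}$ copies with the same kind of measurements. The results bound the number of copies, not the classical running time.

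## 1 Introduction

Quantum state tomography (QST) of a general $n$-qubit state requires exponentially many copies, so large systems can be characterized only with prior structure. Qin, Lukens, Kirby and Zhu [1] place many such priors in one model,

$$\rho=FF^\dagger,\qquad F\in\mathbb F\subset\{F\in\mathbb C^{2^n\times r}:\|F\|_F=1\}.\tag{1}$$

The model includes low-rank matrix product operators (LR-MPOs) and neural density operators (NDOs). For their matrix and tensor-network classes, they bound the least-squares error by a covering number. The measurements that meet their hypotheses are 3-designs and Haar-random bases, which are highly entangled.

The simplest measurements to perform act on one qubit at a time. Which structured states can be recovered both from few copies and by simple measurements is posed as an open question in [2]; see also [3]. Existing answers depend on the state class. Local marginals determine suitably generic matrix product states [4]. A fixed local measurement works well for typical one-dimensional states but fails for some GHZ-type states [5]. Sparse states admit a dedicated protocol [6], and adaptivity gives an exponential advantage for a particular structured family [7]. Unstructured pure states can be learned almost optimally with Pauli measurements [8], at the unavoidable cost of about $2^n$ copies.

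More is known about testing a single pure hypothesis. Two orthogonal pure states can always be distinguished locally [9]. Almost every pure state can be certified with single-qubit measurements [10], and Gupta, He and O'Donnell [11] extended this to every pure state using adaptive measurements. Tomography in the model (1) presents two further difficulties. The contributions of different columns of $F$ can cancel in the measured statistics. Moreover, the model contains exponentially many hypotheses, so a measurement must separate many pairs at once.

In this paper we overcome both difficulties at every fixed rank. Our first contribution is a tomography protocol for an arbitrary factor class. It uses adaptive single-qubit measurements, and its sample complexity is the metric entropy of the class times $n^{O_r(\log n)}\varepsilon^{-5}$. We know of no earlier bound with subexponential overhead that covers all classes of rank two. Our second contribution extends single-qubit certification from all pure states to all states of fixed rank, at quasi-polynomial cost.

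Some restriction on mixedness is necessary. The states $(I\pm\varepsilon P)/2^n$, with $P$ a Pauli string, form a class of logarithmic size $O(n)$, yet single-copy protocols need exponentially many copies to learn them [12].

## 2 Structured Factorizations and Local Measurements

### 2.1 Low-dimensional physical quantum states

We say that $\mathbb F$ has *complexity* $(p,L)$, where $p\ge1$ and $L\ge2$, if for every $\eta\in(0,1]$ it contains a Frobenius-norm $\eta$-net with at most $(L/\eta)^p$ elements.

**Low-rank matrix product operators.** An LR-MPO factor of bond dimension $D$ is a tensor train in which one site also carries the column index [1]. In left-orthogonal form [13], the cores have operator norm at most one and contain at most $4(n+r)D^2$ real parameters. Changing each core by $\eta/n$ changes $F$ by at most $\eta$. The class therefore has complexity $(4(n+r)D^2,O(n))$.

**Neural density operators.** Suppose that the weights range over a subset of $[-1,1]^p$ on which the map to the normalized factor is $L_0$-Lipschitz, from the maximum norm to the Frobenius norm. The class then has complexity $(p,O(1+L_0))$. Only $\log L_0$ enters our bounds, so $L_0$ may be exponentially large in $n$.

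### 2.2 Adaptive single-qubit measurements

**Definition 1.** A *strategy* is a binary decision tree. Each internal node specifies a qubit not yet measured and an orthonormal basis in which to measure it. A node $u$ is identified with the product $|u\rangle$ of the outcome vectors leading to it. A strategy is *$q$-deep* if every leaf has depth at least $q$, and *complete* if it measures every qubit.

A complete strategy gives the outcome distribution $P_\rho(y)=\langle y|\rho|y\rangle$. Our protocols apply one complete strategy to each copy. They use no entangling gates and no auxiliary qubits. We write $\mathrm{TV}$ for total variation distance.

## 3 Structure-Preserving Estimation

### 3.1 Sample complexity

In this section $n\ge2$ and $\varepsilon,\delta\in(0,1)$, and $C$ denotes a constant depending only on $r$.

**Theorem 1 (tomography).** *Let $\mathcal C$ be a known finite set of $n$-qubit states of rank at most $r$. There is a protocol that applies adaptively chosen strategies to*

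$$M=\left\lceil n^{C\log n}\,\varepsilon^{-5}\log(|\mathcal C|/\delta)\right\rceil$$

*copies of any $\rho^\star\in\mathcal C$ and, with probability at least $1-\delta$, returns $\hat\rho\in\mathcal C$ with $\|\hat\rho-\rho^\star\|_1\le\varepsilon$.*

**Corollary 1.** *For a known factor class (1) of complexity $(p,L)$, the same guarantee holds with $n^{C\log n}\varepsilon^{-5}p\log\frac{pL}{\varepsilon\delta}$ copies. The estimate has the form $\hat F\hat F^\dagger$ with $\hat F\in\mathbb F$.*

At fixed rank, accuracy and confidence, $n^{O(\log n)}$ copies thus suffice for all LR-MPOs of polynomial bond dimension. The same holds for NDOs with $p$ and $\log L_0$ polynomial in $n$.

Theorem 1 rests on the following statement, which does not depend on the number of hypotheses.

**Theorem 2 (informative measurements).** *Let $\rho,\rho'$ be drawn independently from a finitely supported distribution on $n$-qubit states of rank at most $r$. There is a complete strategy, depending only on that distribution, such that*

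$$\mathbb E\,\mathrm{TV}(P_\rho,P_{\rho'})\ \ge\ n^{-C\log n}\big(\mathbb E\|\rho-\rho'\|_1\big)^{5/2}.$$

*It can be chosen from a finite set of strategies depending only on $n$ and $r$.*

An estimate can also be checked without trusting the model.

**Theorem 3 (certification).** *For every known $n$-qubit state $\rho$ of rank at most $r$, there is a test that applies randomly chosen strategies to $n^{C\log n}\varepsilon^{-4}\log(2/\delta)$ copies of an unknown state $\sigma$ of any rank. With probability at least $1-\delta$, it accepts if $\sigma=\rho$ and rejects if $\|\sigma-\rho\|_1\ge\varepsilon$.*

The proofs are given in Appendices A–D.

### 3.2 Estimation algorithm

For a distribution $\pi$ on $\mathcal C$, call $\sigma\in\mathcal C$ *far from $\pi$* if $\mathbb E_{\rho\sim\pi}\|\rho-\sigma\|_1\ge\varepsilon/2$, and *near $\pi$* otherwise. Round $t=1,\dots,M$ has three steps.

1. Let $\pi_t(\rho)$ be proportional to the square root of the likelihood of the earlier outcomes under $\rho$.
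2. Choose a distribution over the strategies of Theorem 2 that maximizes the smallest expected value of $\mathbb E_{\rho\sim\pi_t}\mathrm{TV}(P_\rho,P_\sigma)$ over all $\sigma$ far from $\pi_t$.
3. Draw a strategy and measure one copy.

The output is any member of $\mathcal C$ that is near $\pi_t$ in more than half of the rounds, or an arbitrary member if there is none. Tempered posteriors [14] and minimax design of this kind [15] are established techniques. The new ingredient is Theorem 2.

### 3.3 Measurement design

To prove Theorem 2, we measure a constant fraction of the qubits while keeping an inverse-polynomial fraction of the variation among the hypotheses. Repeating this $O(\log n)$ times gives the quasi-polynomial bound.

For one repetition, we first analyze a measurement of one block of qubits that need not be performed. Its outcomes fall into polynomially many *cells*. Within a cell, a given low-rank factor loses little rank when a second block is measured. This step follows the block arguments used for quantum Darwinism [16, 17]. On the second block we keep two groups of outcomes balanced, using the basis choice of [11]. The groups come from a Gaussian projection, as in the cut-matching method [18].

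We then induct on the number of columns in which the hypotheses vary. When the hypotheses nearly share a large component, their variation occupies one column fewer, up to a quadratic error. The inductive hypothesis then forces the variation to be either large or extremely small. A measurement outcome can be reached continuously through filters, so the variation cannot cross this gap.

## 4 Conclusion

At fixed rank, metric entropy controls the sample complexity of structured QST even when qubits are measured one at a time, up to a factor $n^{O(\log n)}$ and a power of the accuracy. We have not shown that this overhead can be made polynomial at every fixed rank. Our constant $C$ grows rapidly with $r$, and the protocol uses adaptive measurement orders and unrestricted classical computation. Reducing these costs is left open.

## Appendix A: Notation and Elementary Facts

Fix $n\ge2$ and put $\Lambda=8n$. Unless stated otherwise, $C$ and $m$ depend only on the rank parameters $r,R$. Constants and powers of $n$ are absorbed into $\Lambda^C$, and $q\ge1$ is an integer. We write $\Pi^\perp=I-\Pi$.

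Operators act on a *register* $Z$ of at most $n$ qubits together with an arbitrary finite-dimensional *ancilla*. Only register qubits are measured. Passing to a smaller register means regarding the other qubits as part of the ancilla. We write $Z=Z_1\sqcup Z_2$ for a split into two nearly equal parts.

For a node $u$, put $F(u)=\langle u|F$ and $X(u)=\langle u|X|u\rangle$. Summing over the leaves of any strategy gives

$$\sum_yF(y)^\dagger F(y)=F^\dagger F,\qquad \sum_y\|X(y)\|_1\le\|X\|_1 .$$

Define

$$\Gamma_q(X)=\sup_{q\text{-deep}}\sum_y\|X(y)\|_1,\qquad \operatorname{res}(H,V)=\min_B\|H-VB\|_F^2 .$$

The residual $\operatorname{res}(H,V)$ is the squared norm of the part of $H$ orthogonal to the range of $V$. It satisfies $\sum_y\operatorname{res}(H(y),V(y))\le\operatorname{res}(H,V)$.

**Gaussian bounds.** Let $g$ be a standard real Gaussian vector, let $A$ be a real-linear map into a Hilbert space, and put $v=\mathbb E\|Ag\|^2$. The Paley–Zygmund inequality and Gaussian concentration give

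$$\Pr(\|Ag\|^2\ge v/2)\ge\tfrac1{12},\qquad \Pr\big(\|Ag\|>(1+t)\sqrt v\big)\le e^{-t^2/2}.\tag{2}$$

**Rounding.** Replace each basis of a strategy by a nearest basis in a fixed $\delta_0$-net. Each map $X\mapsto X(y)$ changes by at most $2n\delta_0$ as an operator on the Frobenius space, and there are at most $2^n$ leaves. Taking $\delta_0=2^{-O(n)}$ makes the total change smaller than any prescribed $e^{-C\log^2\Lambda}$. The resulting *rounded* strategies have only $e^{O(n^2)}$ possible nodes altogether.

## Appendix B: Measuring a Block of a Single Operator

Let $\omega\succeq0$ be nonzero, and let $V$ have $R$ columns with $VV^\dagger\preceq\omega$. Put

$$w(u)=\operatorname{tr}\omega(u),\qquad \tau(u)=V(u)^\dagger V(u)/w(u),$$

with $\tau(u)=0$ if $w(u)=0$. Thus $\tau(u)\succeq0$ and $\operatorname{tr}\tau(u)\le1$. We write $w(S)=\sum_{z\in S}w(z)$. Given $\lambda>0$, call a pair of outcomes $(z,y)$ on disjoint sets of qubits *regular* if

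$$\tau(z,y)+\lambda I\succeq\Lambda^{-1}(\tau(z)+\lambda I).$$

**Lemma 1 (cells).** *Fix $R$, $a\ge1$ and $\eta\in(0,1)$, and let $\lambda=\Lambda^{-a}$. There is $m=m(R,a,\eta)$ such that the following holds when $|Z|\ge mq$. There are disjoint $\mathsf A,\mathsf B\subset Z$ with $|\mathsf A|=q\le|\mathsf B|$, a strategy $\mathcal T$ measuring exactly $\mathsf B$, and disjoint sets $\mathcal G_1,\dots,\mathcal G_J$ of its leaves, with union $\mathcal G$ and $J\le(5/\lambda)^{R^2}$, such that:*

*(a) The leaves outside $\mathcal G$ have total weight at most $\eta\operatorname{tr}\omega$. Each leaf in $\mathcal G$ has weight at least $\eta2^{-n-1}\operatorname{tr}\omega$.*

*(b) If $z,z'$ lie in the same cell $\mathcal G_i$, then $\|\tau(z)-\tau(z')\|\le\lambda$.*

*(c) For any nonempty $S,S'\subset\mathcal G$, some strategy measuring exactly $\mathsf A$ has at least $2^{q-1}$ leaves $y$ that satisfy both*

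$$\sum_{z\in S:\ (z,y)\text{ regular}}w(z,y)\ge2^{-q-1}w(S)$$

*and the same inequality for $S'$.*

*Proof.* Take $m$ disjoint blocks of $q$ qubits and measure them in order. Call an outcome $z$ of the first $k$ blocks *unstable* if some strategy on block $k+1$ gives irregular pairs total weight greater than $w(z)/10$. Use such a strategy when one exists, and any strategy otherwise.

Under the probabilities $w/\operatorname{tr}\omega$, the matrices $\tau$ form a martingale. The potential $\log\det(\tau+\lambda I)$ lies in an interval of length at most $R(a+1)\log\Lambda$. Given $z$, the matrix

$$(\tau(z)+\lambda I)^{-1/2}(\tau(z,y)+\lambda I)(\tau(z)+\lambda I)^{-1/2}$$

has mean $I$. If its eigenvalues are $\kappa_l$, the expected decrease of the potential is therefore $\mathbb E\sum_l(\kappa_l-1-\log\kappa_l)\ge0$. For unstable $z$, this is at least $(\log\Lambda-1)/10\ge(\log\Lambda)/20$.

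The probabilities of instability thus sum over $k$ to at most $20R(a+1)$. For large $m$, some $k\in[1,m-1]$ has probability at most $\eta/2$. Let $\mathsf B$ be the first $k$ blocks and $\mathsf A$ the next one. Discard the unstable leaves and those of weight below $\eta2^{-n-1}\operatorname{tr}\omega$. Group the others using a $\lambda/2$-net of the Hermitian unit ball. This proves (a) and (b).

For (c), normalize $\sum_{z\in S}\omega(z)$ and $\sum_{z\in S'}\omega(z)$. As in [11, Lemma 6], measure each qubit of $\mathsf A$ along an axis orthogonal to its Bloch vectors in both conditional states. Both outcome distributions are then uniform. By stability, irregular pairs carry at most a tenth of the weight of $S$. They therefore carry more than half of its conditional weight for at most a fifth of the leaves $y$. The same holds for $S'$. ∎

**Lemma 2 (low rank).** *If $X$ is Hermitian of rank at most $R$ and $|Z|\ge mq$, then $\|X\|_1\le\Lambda^C\Gamma_q(X)$.*

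*Proof.* Normalize $\|X\|_1=1$. Write $X=V\Sigma V^\dagger$, where $\Sigma$ is a diagonal sign matrix and $\omega=VV^\dagger=|X|$. The form $[\alpha,\beta]=\operatorname{tr}(\Sigma\alpha\Sigma\beta)$ is nonnegative and monotone on positive semidefinite matrices, and it is at most $\operatorname{tr}\alpha\operatorname{tr}\beta$.

Apply Lemma 1 with $\eta=1/(16R)$, choosing $a$ so that $2\lambda+R\lambda^2\le1/(4R\Lambda^2)$. We have

$$\sum_{z,z'}w(z)w(z')[\tau(z),\tau(z')]=\|X\|_F^2\ge1/R.$$

Remove the leaves outside $\mathcal G$ and the cells of weight below $1/(16RJ)$. This removes weight at most $1/(8R)$. Hence some remaining $z_0,z_0'$ satisfy $[\tau(z_0),\tau(z_0')]\ge3/(4R)$. Apply (c) to their cells $S,S'$.

For a regular pair with $z\in S$, property (b) gives $\tau(z,y)+\lambda I\succeq\tau(z_0)/\Lambda$, and similarly for $S'$. Regular pairs from the two cells therefore satisfy $[\tau(z,y),\tau(z',y)]\ge1/(2R\Lambda^2)$. For at least half of the leaves $y$,

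$$\|X(y)\|_F^2=\sum_{z,z'}w(z,y)w(z',y)[\tau(z,y),\tau(z',y)]\ge\Big(\frac{2^{-q-1}}{16RJ}\Big)^2\frac1{2R\Lambda^2}.$$

Take square roots and sum over $y$. ∎

In the setting of Lemma 1, put $P_i=\sum_{z\in\mathcal G_i}|z\rangle\langle z|$ and $P=\sum_iP_i$. If $u$ is a node of $\mathcal T$, or of a strategy on $\mathsf A$, then

$$\langle u|P_i=P_{i,u}\langle u|\tag{3}$$

for a projector $P_{i,u}$ on the unmeasured part of $\mathsf B$.

Let $\tau_i$ be the value of $\tau$ at one leaf of $\mathcal G_i$. Let $W_i$ project onto its eigenvectors with eigenvalue at least $2\Lambda\lambda$. By (b),

$$\sum_i\|P_iVW_i^\perp\|_F^2\le3R\Lambda\lambda\operatorname{tr}\omega .\tag{4}$$

**Lemma 3 (retaining a residual).** *For every cell $i$ and every matrix $H$, there is a strategy, equal to $\mathcal T$ or measuring exactly $\mathsf A$, with*

$$\sum_y\operatorname{res}\big((P_iH)(y),(P_iVW_i)(y)\big)\ge\Lambda^{-C}\operatorname{res}(P_iH,P_iVW_i).$$

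*Here $C$ depends only on $\eta$. In particular, it does not depend on $a$ or on the number of columns of $H$.*

*Proof.* For $z\in\mathcal G_i$, write $H(z)=V(z)B_z+H_z^\perp$, where $B_z=W_iB_z$ and $H_z^\perp$ is orthogonal to the range of $V(z)W_i$. Put

$$c_z=\tau_i^{1/2}B_z,\qquad e=\sum_{z\in\mathcal G_i}\|H_z^\perp\|_F^2,\qquad v=\min_c\sum_{z\in\mathcal G_i}w(z)\|c_z-c\|_F^2 .$$

As quadratic forms on the range of $W_i$, we have $\tau(z)\preceq2\tau_i$, and $\tau(z,y)\succeq\tau_i/(2\Lambda)$ for regular pairs. The first inequality gives $\operatorname{res}(P_iH,P_iVW_i)\le e+2v$. The strategy $\mathcal T$ achieves $e$. It is therefore enough, when $v>0$, to find a strategy on $\mathsf A$ achieving $\Lambda^{-C}v-e$.

Project the points $c_z$ onto a Gaussian direction. By (2) and a union bound over at most $4^n$ pairs, a rescaled projection $f$ satisfies

$$|f(z)-f(z')|\le\|c_z-c_{z'}\|_F,\qquad \min_t\sum_zw(z)(f(z)-t)^2\ge v/(Cn).$$

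Shift $f$ so that $0$ is a weighted median. After a possible change of sign, its positive values carry at least half of $\sum_zw(z)f(z)^2$. List the corresponding leaves as $z_1,z_2,\dots$ in decreasing order of $f$, and let $S_k=\{z_1,\dots,z_k\}$. By (a),

$$\sum_k\frac{w(z_k)}{w(S_k)}\le1+\log(2^{n+1}/\eta).$$

Hence some $S=S_k$ and $\theta=f(z_k)$ satisfy $w(S)\theta^2\ge\Lambda^{-C}v$. Let $S'=\{f\le0\}$. Then $w(S')\ge w(S)$, and the points indexed by $S$ are at distance at least $\theta$ from those indexed by $S'$.

Apply (c). Every point $c$ is at distance at least $\theta/2$ from all of one of these two sets. Thus, for at least half of the leaves $y$ and every $B=W_iB$,

$$\sum_{z\in\mathcal G_i}\|V(z,y)(B_z-B)\|_F^2\ge\frac{2^{-q-1}w(S)\theta^2}{8\Lambda}.$$

Restore the terms $H_z^\perp(y)$ using $\|\alpha+\beta\|^2\ge\frac12\|\alpha\|^2-\|\beta\|^2$. Summing over $y$ gives a total residual of at least $w(S)\theta^2/(64\Lambda)-e$. ∎

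**Lemma 4 (few negative eigenvalues).** *If a Hermitian $X$ has at most $R$ negative eigenvalues and $|Z|\ge mq$, then $\|X\|_1\le\Lambda^C\Gamma_q(X)$.*

*Proof.* Normalize $\|X\|_1=1$ and put $\Gamma=\Gamma_q(X)$. Write the positive and negative parts as $X=HH^\dagger-VV^\dagger$. Apply Lemma 1 on $Z_1$ with $\omega=|X|+X^2/\|X\|_F^2$ and $\eta=1/32$. We choose $a$ last, and the exponents $C$ below do not depend on it. By (a), $\|P^\perp X\|_F\le\|X\|_F/4$, so $\|PXP\|_F\ge\|X\|_F/2$.

Let $t_i=\operatorname{res}(P_iH,P_iVW_i)$ and use the strategy of Lemma 3. At each leaf, take the trace of $(P_iXP_i)(y)$ on the orthogonal complement of the range of $(P_iVW_i)(y)$. By (3), this gives $\Gamma\ge\Lambda^{-C}t_i-\|P_iVW_i^\perp\|_F^2$. Hence (4) yields

$$\sum_it_i\le\Lambda^C(J\Gamma+\lambda).$$

Each $P_iH$ is a matrix of rank at most $R$ plus a matrix of squared Frobenius norm $t_i$. Therefore $P_iXP_k+P_kXP_i$ is within $2\sqrt{t_it_k}$, in trace norm, of a Hermitian matrix of rank at most $6R$. The projectors act outside $Z_2$, so Lemma 2 on $Z_2$ gives

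$$\|P_iXP_k\|_F\le\Lambda^C(\Gamma+\sqrt{t_it_k}).$$

Summing squares over $i,k$ yields $\|X\|_F\le\Lambda^C(J\Gamma+\lambda)$. Finally,

$$1=\operatorname{tr}X+2\|V\|_F^2\le\Gamma+2\sqrt R\,\|X\|_F\le\Lambda^C(J\Gamma+\lambda).$$

Choose $a$ so that $\Lambda^C\lambda\le1/2$. Then $J$ is bounded by a fixed power of $\Lambda$, and the claim follows. ∎

## Appendix C: Measuring a Block of a Family of States

Let $\pi$ be a distribution on a finite index set, and let $x,x'\sim\pi$ be independent. For a family of operators $X=(X_x)$, define the seminorms

$$s(X)=s_\pi(X)=\big(\mathbb E\|X_x-X_{x'}\|_F^2\big)^{1/2},\qquad s^*(X)=\max_{0\ne\nu\le\pi}|\nu|^{2/5}s_{\nu/|\nu|}(X).$$

Here $\nu$ ranges over nonnegative measures and $|\nu|$ is total mass. Clearly $s\le s^*$. For an event $\mathcal B$, the choice $\nu=\frac12(1_{\mathcal B}\pi+\pi(\mathcal B)\pi)$ gives

$$\mathbb E\big[1_{\mathcal B}(x)\|X_x-X_{x'}\|_F^2\big]\le2\pi(\mathcal B)^{1/5}s^*(X)^2.\tag{5}$$

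From now on, $\rho=(\rho_x)$ consists of positive semidefinite operators of rank at most $r$, with arbitrary traces. Put

$$D_q(\rho)=\sup_{q\text{-deep}}\sum_ys^*(\rho(y)),\qquad \mathcal E_{b,c}(\rho)=\Lambda^{-b}D_0(\rho)+\Lambda^cD_q(\rho),$$

where $b,c\ge0$ and $D_0$ allows all strategies, including the empty one. We use two properties of $\mathcal E$.

* **(E1)** Its sum over the leaves of a strategy, or over the nodes of one depth, is at most $\mathcal E(\rho)$. This follows by concatenating strategies, and it remains true if smaller registers are used at those nodes.
* **(E2)** If $K$ acts only on the ancilla, then $\mathcal E(K\rho K^\dagger)\le\|K\|^2\mathcal E(\rho)$.

**Lemma 5 (linear families).** *Let $\Pi$ be a projector of rank at most $R$, and let the Hermitian operators $X_x$ satisfy $\Pi^\perp X_x\Pi^\perp=0$. If $|Z|\ge mq$, some $q$-deep strategy satisfies $s(X)\le\Lambda^C\sum_ys(X(y))$.*

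*Proof.* The Gaussian combination $X_g=\sum_x\sqrt{\pi_x}\,g_x(X_x-\mathbb EX)$ has rank at most $2R$, and $\mathbb E_g\|X_g(y)\|_F^2=s(X(y))^2/2$. By (2), some $g$ satisfies $\|X_g\|_F\ge s(X)/2$ and also $\|X_g(y)\|_F\le Cn\,s(X(y))$ at all $e^{O(n^2)}$ rounded nodes. Apply Lemma 2 to $X_g$ and round the strategy. ∎

For $Q\succeq0$, let $T_j(Q)$ be the sum of all but its $j$ largest eigenvalues. It does not increase under compression, and $T_j(Q+Q')\le T_j(Q)+\operatorname{tr}Q'$ for $Q'\succeq0$.

**Proposition 1.** *Fix $r$, $R$ and $0\le j\le r$. There is $C$ such that, for every $b$, there are $c,m$ with the following property. If $|Z|\ge mq$ and $\Pi$ is a projector of rank at most $R$, then*

$$s(\rho)\le\Lambda^C\,\mathbb E\,T_j(\Pi^\perp\rho_x\Pi^\perp)+\mathcal E_{b,c}(\rho).\tag{6}$$

It is essential that $C$ does not depend on $b$. A fixed power of $\Lambda$ multiplying $\mathcal E$ can then be absorbed by starting from a larger $b$ and increasing $c$. We prove the proposition by induction on $j$, for all $R$ at once.

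### C.1 The case $j=0$

**Step 1: a moment bound.** Let $\ell_x=\operatorname{tr}(\Pi^\perp\rho_x)$ and $t=\mathbb E\ell_x$. We claim that, for every $b$ and suitable $c$,

$$\|\ell\|_{L^2(\pi)}\le\Lambda^Ct+\mathcal E_{b,c}(\rho).\tag{7}$$

Let $L_0\ge1$ be the factor $\Lambda^C$ in Lemma 4. Put $\mathcal B=\{\ell>2L_0t\}$, $f=1_{\mathcal B}\ell$ and $\bar\rho=\mathbb E\rho_x$. The operator

$$X=\mathbb E[1_{\mathcal B}(\rho_x-\bar\rho)]+\pi(\mathcal B)\,\Pi^\perp\bar\rho\,\Pi^\perp$$

has a positive semidefinite compression to the range of $\Pi^\perp$, with trace $\mathbb Ef$. It therefore has at most $R$ negative eigenvalues, and Lemma 4 gives

$$\mathbb Ef\le L_0\big(\sqrt{2r}\,D_q(\rho)+\pi(\mathcal B)t\big)\le L_0\sqrt{2r}\,D_q(\rho)+\tfrac12\mathbb Ef.$$

For any $a'>0$, the event $\mathcal B'=\{f>\Lambda^{a'}\mathbb Ef\}$ has probability at most $\Lambda^{-a'}$. On this event,

$$f_x\le2(\ell_x-t)\le2\sqrt{2r}\,\mathbb E_{x'}\|\rho_x-\rho_{x'}\|_F .$$

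Using (5), we obtain

$$\|\ell\|_{L^2}\le2L_0t+\Lambda^{a'}\mathbb Ef+4\sqrt r\,\Lambda^{-a'/10}s^*(\rho).$$

Taking $a'$ large proves (7).

**Step 2: separating the linear part.** Write $\Pi^\perp\rho_x\Pi^\perp=G_xG_x^\dagger$ and $X_x=\rho_x-G_xG_x^\dagger$. Take the strategy given by Lemma 5 for $X$ on $Z_1$. Let $V$ be an isometry onto the range of $\Pi$. At a node $u$, let $\Pi_u$ project onto the range of $V(u)$, and put

$$G_{x,u}=\Pi_u^\perp G_x(u),\qquad \ell_x(u)=\|G_{x,u}\|_F^2=\operatorname{tr}(\Pi_u^\perp\rho_x(u)).$$

If $u'$ is a child of $u$, then $G_{x,u}(u')=G_{x,u'}+I_{x,u'}$, where $I_{x,u'}=\Pi_{u'}G_{x,u}(u')$. In particular, $\|I_{x,u'}\|_F^2\le\ell_x(u)$. Along a path $u_0,\dots,u_k=y$, these identities telescope to $G_x(y)=G_{x,y}+\sum_{l=1}^kI_{x,u_l}(y)$. Hence

$$\|G_x(y)\|_F^2\le(n+1)\Big(\ell_x(y)+\sum_{l=1}^k\ell_x(u_{l-1})\operatorname{tr}\Pi_{u_l}(y)\Big).$$

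The coefficients $\operatorname{tr}\Pi_u(y)$ do not depend on $x$, and they sum to at most $R$ over the leaves below $u$. Taking $L^2(\pi)$ norms gives

$$\sum_ys\big((GG^\dagger)(y)\big)\le4R(n+1)\sum_u\|\ell(u)\|_{L^2}.$$

Apply (7) at every node, with register $Z_2$. At each depth the means $\mathbb E\ell(u)$ sum to at most $t$. By (E1), the right side is therefore at most $\Lambda^C(t+\mathcal E(\rho))$.

Since $\sum_ys(\rho(y))\le D_q(\rho)$, Lemma 5 now gives $s(X)\le\Lambda^C(t+\mathcal E(\rho))$. Finally, $s(\rho)\le s(X)+2\|\ell\|_{L^2}$. This proves (6) for $j=0$.

### C.2 The inductive step

Assume (6) for $0$ and $j-1$, and normalize $s(\rho)=1$. We will choose the cell precision $a$ first and an error exponent $b'$ afterwards. Write $\mathcal E=\mathcal E_{b',c'}$, with $c'$ and $m$ large enough for every use of the inductive hypotheses. No exponent $C$ below depends on $a$ or $b'$.

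**Step 1: decomposition into cells.** Choose $x_0$ with $\mathbb E\|\rho_x-\rho_{x_0}\|_F^2\le1$. Enlarge $\Pi$ to contain the range of $\rho_{x_0}$. Its rank is now at most $R+r$, and the right side of (6) has not increased.

Let $V$ be an isometry onto its range, and put $E_x=(I-\Pi/2)(\rho_x-\rho_{x_0})V$. Then

$$\rho_x=\rho_{x_0}+VE_x^\dagger+E_xV^\dagger+G_xG_x^\dagger+Q_x,\qquad \mathbb E\|E_x\|_F^2\le1.$$

Here $G_x$ has $j$ columns, $G_xG_x^\dagger$ is a best rank-$j$ approximation of $\Pi^\perp\rho_x\Pi^\perp$, and $Q_x\succeq0$ is the remainder. Thus $\zeta=\mathbb E\operatorname{tr}Q_x$ is the expectation in (6). Choose $H$ with $HH^\dagger=\mathbb EG_xG_x^\dagger$.

Apply Lemma 1 on $Z_1$ with

$$\omega=VV^\dagger+\mathbb E(\rho_x-\rho_{x'})^2,\qquad \eta=\frac1{16(R+r+1)}.$$

Property (a) gives $s(P^\perp\rho)\le1/4$, and hence

$$s(P\rho P)\ge1/2.\tag{8}$$

For a cell $i$, put

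$$N_x=Q_x+VW_i^\perp E_x^\dagger+E_xW_i^\perp V^\dagger,\qquad \xi_i=\mathbb E\|P_iN_xP_i\|_1 .$$

By (4) and the Cauchy–Schwarz inequality,

$$\sum_i\xi_i\le\zeta+\Lambda^C\sqrt\lambda.\tag{9}$$

Steps 2 and 3 prove that

$$s(P_i\rho P_i)\le\Lambda^C(\xi_i+\mathcal E(\rho)).\tag{10}$$

**Step 2: a quadratic inequality.** Fix $i$. For any linear map $K$ acting outside $Z_2$, define

$$s_K=s(K\rho K^\dagger),\quad \mu_K=\operatorname{res}(KH,KVW_i),\quad \xi_K=\mathbb E\|KN_xK^\dagger\|_1,\quad e_K=\mathcal E(K\rho K^\dagger),$$

where $e_K$ is computed on the register $Z_2$. We claim that, for some $L_1=\Lambda^C\ge1$,

$$s_K\le L_1\min\{\mu_K,\ s_K^2/\mu_K\}+L_1\xi_K+e_K.\tag{11}$$

The minimum is read as $0$ when $\mu_K=0$. By (6) for $j-1$, it suffices to find a projector $\Pi'$ of rank at most $R+r+1$ with

$$\mathbb E\,T_{j-1}(\Pi'^\perp K\rho_xK^\dagger\Pi'^\perp)\le C\big(\min\{\mu_K,s_K^2/\mu_K\}+\xi_K\big).\tag{12}$$

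Let $Y_x$ be the compression of $KG_xG_x^\dagger K^\dagger$ to the orthogonal complement of the range of $KVW_i$. It has rank at most $j$, and $\bar Y=\mathbb EY_x$ has trace $\mu_K$. It is also the compression of $K(\rho_x-\rho_{x_0}-N_x)K^\dagger$. Therefore $\|Y_x-\bar Y\|_1\le d_x:=\alpha_x+\beta_x$, where

$$\alpha_x=\mathbb E_{x'}\|K(\rho_x-\rho_{x'})K^\dagger\|_1,\qquad \beta_x=\|KN_xK^\dagger\|_1+\xi_K .$$

Note that $\mathbb E\alpha_x^2\le2rs_K^2$ and $\mathbb E\beta_x=2\xi_K$.

Whenever the range of $\Pi'$ contains that of $KV$, the left side of (12) is at most

$$\mathbb E\,T_{j-1}(\Pi'^\perp Y_x\Pi'^\perp)+\xi_K\le\mu_K+\xi_K .$$

This settles the case $\mu_K=0$. It also settles the case $\mathbb Ed_x>\mu_K/2$, because then $\mu_K\le\max\{32rs_K^2/\mu_K,\ 8\xi_K\}$.

In the remaining case, $T_j(\bar Y)\le\mathbb Ed_x\le\mu_K/2$. Hence $\bar Y$ has a unit eigenvector $\psi$ with eigenvalue $\kappa\ge\mu_K/(2j)$. Let $\Pi'$ project onto the span of $\psi$ and the range of $KV$.

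If $d_x\le\kappa/2$, the Schur complement $Y_x-Y_x\psi\psi^\dagger Y_x/(\psi^\dagger Y_x\psi)$ is positive semidefinite and has rank at most $j-1$. Since $\Pi'^\perp\bar Y\psi=0$,

$$T_{j-1}(\Pi'^\perp Y_x\Pi'^\perp)\le\frac{\|\Pi'^\perp Y_x\psi\|^2}{\psi^\dagger Y_x\psi}\le\frac{2d_x^2}\kappa .$$

If $d_x>\kappa/2$, the same quantity is at most $\operatorname{tr}Y_x\le\mu_K+d_x\le(4j+1)d_x$. In either case it is at most

$$(4j+1)\min\{d_x,2d_x^2/\kappa\}\le(4j+1)(2\beta_x+8\alpha_x^2/\kappa).$$

Taking expectations proves (12), and hence (11).

**Step 3: a continuity argument.** Take the strategy of Lemma 3 for $H$ and cell $i$. At a node $u$, write $s_u,\mu_u,\xi_u,e_u$ for the quantities of Step 2 with $K=\langle u|P_i$. Let $\varphi_u$ be the sum of $\mu_y$ over the leaves below $u$. At the root $o$, Lemma 3 says that $\mu_o\le\Lambda^C\varphi_o$. At every node, $\varphi_u\le\mu_u$.

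Put $h_u=L_1\xi_u+e_u$ at internal nodes and $h_y=s_y$ at leaves. The strategy is $q$-deep, so (3), (E1) and (E2) give

$$h:=\sum_uh_u\le n\big(L_1\xi_i+\mathcal E(\rho)\big)+D_q(\rho).$$

Let $L_2=40nL_1$. If $\varphi_o\le L_2h$, then (11) gives $s_o\le L_1\mu_o+h\le\Lambda^Ch$, which proves (10).

Suppose instead that $\varphi_o>L_2h$. Choose a random leaf with probability $\mu_y/\varphi_o$. The sum of $h_u/\varphi_u$ along its path has mean below $1/L_2$. The probability that some step reduces $\varphi$ by a factor greater than $4n$ is at most $1/4$. Hence there is a path on which every node $u$, and its successor $u'$ if it has one, satisfy

$$h_u\le2\varphi_u/L_2,\qquad \varphi_{u'}\ge\varphi_u/(4n).$$

We show that $s_u\le2h_u$ along this path, working backward from the leaf, where it holds by definition. Suppose it holds at $u'$, and let $|v\rangle$ be the outcome leading from $u$ to $u'$. For $\theta\in[0,1]$, put

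$$K_\theta=\big(|v\rangle\langle v|+\theta|v^\perp\rangle\langle v^\perp|\big)\langle u|P_i,\qquad f(\theta)=s_{K_\theta}.$$

The function $f$ is continuous, with $f(0)=s_{u'}$ and $f(1)=s_u$. The filter is a contraction acting outside $Z_2$, and it leaves the $v$-component unchanged. Therefore $\xi_{K_\theta}\le\xi_u$, $e_{K_\theta}\le e_u$ and $\mu_{K_\theta}\ge\mu_{u'}\ge\varphi_{u'}$. By (11),

$$f(\theta)\le L_1f(\theta)^2/\varphi_{u'}+h_u,\qquad h_u\le\varphi_{u'}/(5L_1).$$

These inequalities exclude the value $f(\theta)=\varphi_{u'}/(2L_1)$. Since $f(0)\le4\varphi_{u'}/L_2$ lies below that value, so does $f(1)$. Consequently $s_u\le s_u/2+h_u$, as required. At the root we obtain $s_o\le2h$, which completes the proof of (10).

**Step 4: combining the cells.** Put $t_i=s(P_i\rho P_i)+\lambda/J$, so that $\lambda/J\le t_i\le2$. As in Step 1, the range projector $\Pi_i$ of a suitable member of the family $P_i\rho P_i$ satisfies

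$$\mathbb E\operatorname{tr}(\Pi_i^\perp P_i\rho_xP_i)\le\sqrt r\,t_i .$$

For $i\ne k$, let $K=(t_k/t_i)^{1/4}P_i+(t_i/t_k)^{1/4}P_k$. Apply (6) with $j=0$ to $K\rho K$, using the register $Z_2$ and the projector $\Pi_i+\Pi_k$. By (E2),

$$s(P_i\rho P_k)\le s(K\rho K)\le\Lambda^C\sqrt{t_it_k}+\sqrt{2J/\lambda}\;\mathcal E(\rho).$$

The outer bound also holds for $i=k$. Summing squares over $i,k$ and using (8)–(10) gives

$$\tfrac12\le\Lambda^{C_1}(\zeta+\sqrt\lambda)+\Lambda^{C_1}J^2\lambda^{-1/2}\,\mathcal E_{b',c'}(\rho),$$

where $C_1$ is independent of $a$ and $b'$. Choose $a$ so that $\Lambda^{C_1}\sqrt\lambda\le1/4$. The coefficient of $\mathcal E$ is then bounded by a fixed power of $\Lambda$. Taking $b'$ large yields $1\le4\Lambda^{C_1}\zeta+\mathcal E_{b,c}(\rho)$. This proves Proposition 1. ∎

### C.3 Measuring all qubits

**Proposition 2.** *There is $\mathsf K=n^{O_r(\log n)}$, with $\mathsf K\ge1$, such that the following hold on $n$ qubits without an ancilla.*

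*(a) For every family of positive semidefinite operators of rank at most $r$, some complete rounded strategy satisfies $s^*(\rho)\le\mathsf K\sum_ys^*(\rho(y))$.*

*(b) For every Hermitian $X$ with at most $r$ negative eigenvalues, some complete strategy satisfies $\|X\|_1\le\mathsf K\sum_y|X(y)|$.*

*Proof.* For $j=r$, the first term on the right of (6) vanishes. Apply (6) with $b=1$ to the distribution $\nu/|\nu|$ attaining $s^*(\rho)$. Since $|\nu|^{2/5}s^*_{\nu/|\nu|}\le s^*_\pi$, we obtain

$$s^*(\rho)\le\tfrac12D_0(\rho)+\Lambda^cD_q(\rho)\qquad\text{whenever }|Z|\ge mq.$$

Now suppose $|Z|\ge(m+1)q$, and take any strategy. Apply this inequality at its leaves of depth less than $q$, and keep the deeper leaves unchanged. Concatenating strategies gives $D_0\le\frac12D_0+\Lambda^cD_q$. Hence

$$s^*(\rho)\le2\Lambda^cD_q(\rho),\qquad q=\lfloor|Z|/(m+1)\rfloor,$$

whenever $|Z|>m$. For $1\le|Z|\le m$, expanding one qubit in Pauli matrices gives $s^*(\rho)\le4D_1(\rho)$.

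Iterating at the leaves exhausts the qubits in $O_r(\log n)$ rounds, each losing a factor of at most $\Lambda^C$. Rounding costs at most a further factor of two. This proves (a).

The map $X\mapsto X(y)$ does not increase the number of negative eigenvalues. The same iteration with Lemma 4 therefore proves (b). ∎

## Appendix D: Proofs of the Main Results

### D.1 Proof of Theorem 2

Let $\Delta=\mathbb E\|\rho_x-\rho_{x'}\|_1>0$, and let $\bar P$ be the outcome distribution of $\mathbb E\rho_x$. Proposition 2 might select a strategy that detects only very rare hypotheses. We exclude this by applying it to a sample $x_1,\dots,x_k$ drawn independently from the given distribution.

**An upper bound for all rounded strategies.** Consider a rounded node $u$ with $\bar P(u)>0$, together with a choice of the next measurement. Let $d_u(x)\in[0,1]$ be the total variation distance between the conditional laws of the next outcome under $P_x$ and $\bar P$. Set $d_u(x)=0$ if $P_x(u)=0$. For every complete strategy,

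$$\mathrm{TV}(P_x,\bar P)\le\sum_u\bar P(u)d_u(x)\le2n\,\mathrm{TV}(P_x,\bar P).$$

The first inequality follows by coupling successive outcomes. The second follows from the triangle inequality at each depth.

Since $\mathbb Ee^{d_u}\le e^{2\mathbb Ed_u}$, a union bound gives a number $L=O_r(n^2)$, $L\ge1$, with the following property. With probability at least $3/4$, every such $u$ satisfies $\sum_ld_u(x_l)\le2k\,\mathbb Ed_u+L$. On this event, every complete rounded strategy satisfies

$$\sum_{l=1}^k\mathrm{TV}(P_{x_l},\bar P)\le4nk\,\mathbb E\,\mathrm{TV}(P_x,\bar P)+nL.\tag{13}$$

**A lower bound for one strategy.** Take $k=\lceil(16\sqrt r\,nL\mathsf K/\Delta)^{5/2}\rceil$, which is at least $1000/\Delta^2$. The average of $\|\rho_{x_l}-\rho_{x_{l'}}\|_1$ over all $l,l'$ has mean at least $3\Delta/4$. By the Efron–Stein inequality, its variance is at most $8/k$. We can therefore fix a sample for which (13) holds and this average is at least $\Delta/2$. Under the uniform distribution on the sample, $s^*(\rho)\ge\Delta/(2\sqrt{2r})$.

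If $\nu_l\le1/k$ for all $l$, then $\nu_l|\nu|^{-1/5}\le k^{-4/5}$. At a leaf of a complete strategy, this gives

$$s^*(\rho(y))\le\sqrt2\,k^{-2/5}\sum_l|P_{x_l}(y)-\bar P(y)|.$$

Proposition 2(a) now supplies a rounded strategy with

$$\sum_l\mathrm{TV}(P_{x_l},\bar P)\ge\frac{k^{2/5}\Delta}{8\sqrt r\,\mathsf K}\ge2nL.$$

By convexity and (13), $\mathbb E\,\mathrm{TV}(P_x,P_{x'})\ge\mathbb E\,\mathrm{TV}(P_x,\bar P)\ge L/(4k)$. ∎

### D.2 Proofs of Theorem 1 and Corollary 1

Fix $\pi$, and let $\nu$ be any distribution on the states far from $\pi$. Two independent draws from $(\pi+\nu)/2$ have expected trace-norm distance at least $\varepsilon/4$. By the triangle inequality, their expected total variation distance under any strategy is at most $3/2$ times that of a pair drawn from $\pi\otimes\nu$. Theorem 2 therefore gives a strategy with

$$\mathbb E_{\rho\sim\pi,\ \sigma\sim\nu}\mathrm{TV}(P_\rho,P_\sigma)\ge\gamma:=\tfrac23n^{-C\log n}(\varepsilon/4)^{5/2}.$$

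By the minimax theorem, the design in Section 3.2 attains at least $\gamma$ against every far state.

Let $\Phi_t$ be the sum over $\rho\in\mathcal C$ of the square root of the likelihood ratio of $\rho$ to $\rho^\star$, taken before round $t$. Then $\Phi_1=|\mathcal C|$ and $\Phi_t\ge1$. Conditional on the past,

$$\mathbb E[\Phi_{t+1}/\Phi_t]=\mathbb E_{\text{design}}\,\mathbb E_{\rho\sim\pi_t}\sum_y\sqrt{P_\rho(y)P_{\rho^\star}(y)} .$$

This is always at most $1$. It is at most $1-\gamma^2/2$ when $\rho^\star$ is far from $\pi_t$.

Let $N_t$ count the rounds before $t$ in which $\rho^\star$ is far. Then $\Phi_te^{\gamma^2N_t/2}$ is a supermartingale. With probability at least $1-\delta$, we thus have $N_{M+1}\le2\gamma^{-2}\log(|\mathcal C|/\delta)$, which is less than $M/2$ for a suitable constant in Theorem 1. On that event, $\rho^\star$ and the output are both near $\pi_t$ in some common round. Their trace-norm distance is then less than $\varepsilon$. This proves Theorem 1.

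For the corollary, let $M_0=n^{C\log n}(\varepsilon/2)^{-5}$ and $M=\lceil C'M_0\,p\log(M_0pL/\delta)\rceil$. For a large absolute constant $C'$, this many copies suffice in Theorem 1, with parameters $\varepsilon/2$ and $\delta/2$, for a $\delta/(2M)$-net of $\mathbb F$.

Since $\|FF^\dagger-F'F'^\dagger\|_1\le2\|F-F'\|_F$, the true state is within $\delta/M\le\varepsilon/2$ of a net state. Replacing it by that net state changes the law of the entire record by at most $\delta/2$ in total variation. The corollary follows. ∎

### D.3 Proof of Theorem 3

Let $\mathcal O$ be the convex hull of the observables $\sum_yf(y)|y\rangle\langle y|$, over complete strategies and real functions with $|f|\le1$. This set is compact. Each of its members has an unbiased one-copy estimator with values in $[-1,1]$.

Let $\Pi$ project onto the range of $\rho$, and put $\kappa=\varepsilon^2/(16r^2)$. Let $O_1,O_2,\dots$ list $\Pi^\perp$ and both signs of an orthonormal Hermitian basis on the range of $\Pi$. There are at most $2r^2+1$ of them. Define the compact convex sets of states

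$$\mathcal S_l=\{\sigma:\operatorname{tr}O_l(\sigma-\rho)\ge\kappa\}.$$

A state outside all of these sets satisfies

$$\|\sigma-\rho\|_1\le\|\sigma-\Pi\sigma\Pi\|_1+\|\Pi(\sigma-\rho)\Pi\|_1\le2\sqrt\kappa+r^{3/2}\kappa<\varepsilon .$$

Every difference $\sigma-\rho$ has at most $r$ negative eigenvalues. Proposition 2(b) and the minimax theorem therefore give $O_l'\in\mathcal O$ such that $\operatorname{tr}O_l'(\sigma-\rho)\ge\kappa/\mathsf K$ throughout $\mathcal S_l$.

Estimate each of these quantities to accuracy $\kappa/(3\mathsf K)$, and reject if any estimate exceeds $\kappa/(2\mathsf K)$. Hoeffding's inequality gives the stated number of copies. ∎
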